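# Closed-Loop Communication in Partially Nested LQG Teams: Approximating the Optimal Cost Is NEXP-Hard with One Binary Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the tractability of joint communication-control strategy optimization (JCCO) in linear-quadratic-Gaussian (LQG) teams extends when communication decisions depend on common information. You and Zhang gave a dynamic program for this problem under conditions that make a controller's information common one step after she acts. Under those conditions, the optimal cost is computable in polynomial time if the communication schedules are listed in the input. We prove that with a delay of two steps, approximating it within any constant factor is NEXP-hard. The hard instances have horizon three and a single communication decision, which selects one of two scalars to broadcast. No control influences any observation, so either fixed choice gives a convex static team with a linear optimum. The number of agents and the state dimension grow with the input. For three-step static problems with listed schedules, unary integer data, and positive definite observation noise and control weights, we prove a matching NEXP upper bound. With four schedules and noiseless observations, it is also NEXP-hard to decide whether closed-loop communication helps at all.

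## I. Introduction

Choosing what to communicate is part of designing a decentralized controller. With a single LQG controller, the measurement schedule can be fixed offline without loss [5], and the same holds in some networked models [6]. For teams, You and Zhang [1] recently formulated JCCO. They gave conditions under which every open-loop schedule yields a partially nested (PN) information structure (IS), and solved the resulting control problems by Riccati equations. They also derived a dynamic program for closed-loop communication based on common information, and proposed relaxing their assumptions as future work.

The counterexamples in [1] show that dropping an assumption may destroy partial nestedness. This suggests a natural relaxation: require only that every schedule yield a PN IS. Each fixed schedule then still has a linear optimal controller that is easy to compute [3, 4]. A communication decision based on common information also reveals nothing by itself. In this paper, we show that this relaxation is nevertheless intractable, even for static teams with two schedules.

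Earlier lower bounds have other sources of hardness. Sensing design for LQG control has no constant-factor approximation unless P = NP [7], and information structure design in teams is not supermodular [8]. Both concern a choice among exponentially many fixed designs. The discretized Witsenhausen problem is NP-complete [9], and Dec-POMDPs are NEXP-complete with or without communication [10, 11]. There, control is already hard when communication is fixed.

The closest result is by Liu, You and Zhang [2, Lemma III.8]. They prove PSPACE-hardness for finite models with common-information-based communication when the analogue of the non-degeneracy assumption of [1] is dropped. Finite models, however, are hard even under full sharing. In our instances the model is LQG and every fixed schedule is easy, so all of the hardness comes from making one decision online. We are not aware of an earlier lower bound of this kind.

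**Contributions.** Throughout, the schedules are listed in the input and strategies may be nonlinear.

1. With two-step delayed sharing, we prove that approximating the optimal closed-loop cost within any constant factor is NEXP-hard. This holds with horizon three, one binary communication decision and polynomially bounded integer data, when the number of agents is part of the input. With binary data the factor becomes $2^{L^{1-\epsilon}}$, where $L$ is the input length.
2. We prove membership in NEXP for a class of nondegenerate static problems that contains the hard unary instances, so the classification is exact for this class.
3. With four schedules and noiseless observations, we prove that it is NEXP-hard to distinguish "closed-loop communication gains nothing" from "it gains a large factor".

The main tool is a reduction in which a single Boolean function, the communication rule, encodes all Skolem functions of a dependency quantified Boolean formula (DQBF). Linear dynamics and a quadratic cost are then enough to verify them.

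## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, $|x|_G^2=x^\top Gx$, and $\|f\|=(\mathbb E|f|^2)^{1/2}$. The vector $e_i$ is the $i$-th unit vector, and $a_{-i}$ is $a$ with coordinate $i$ removed. On a product probability space, $\mathbb E_i$ averages out coordinate $i$.

### II-A Problem formulation

We use the model of [1]. For agents $i\in[n]$ and timesteps $h\in[H]$,

$$X_{h+1}=A_hX_h+\sum_{i}B_{i,h}U_{i,h}+W_{0,h},\qquad Y_{i,h}=E_{i,h}X_h+W_{i,h}.$$

The variables $X_1$ and $W_{i,h}$ are independent zero-mean Gaussians, and $W_{i,h}$ has covariance $\Sigma_{i,h}$.

At timestep $h$, a baseline protocol first produces the common information $C_{h^-}$. A communication action $M_h$, taken from a finite set, then makes some private information common, which gives $C_{h^+}$. Agent $i$ finally chooses $U_{i,h}$ from her information $I_{i,h^+}\supseteq C_{h^+}$. These sets consist of observations and earlier controls, and nothing is forgotten. Which variables they contain is determined by the communication actions taken so far. A sequence $m_{1:H}$ of communication actions is called a *schedule*.

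### II-B Objective and strategies

With positive semidefinite weights and communication costs $\mathcal K_h\ge0$, the objective is

$$\mathbb E\Big[\sum_{h=1}^H\big(|X_h|^2_{Q_h^1}+|U_h|^2_{Q_h^2}+\mathcal K_h(M_h)\big)+|X_{H+1}|^2_{Q^1_{H+1}}\Big].$$

A *closed-loop* strategy chooses $M_h$ as a Borel function of $(C_{h^-},M_{1:h-1})$, as in [1, Assumption V.1]. It chooses $U_{i,h}$ as a Borel function of $(I_{i,h^+},M_{1:h})$. An *open-loop* strategy fixes the schedule in advance. The infima of the objective over these two classes are $J^{\rm cl}\le J^{\rm ol}$.

An input consists of the rational matrices and a list of all schedules, with their costs and information sets. Its length is $L$.

### II-C Information structures

A fixed schedule is PN if each agent knows the information behind every control that influences her own information. Its optimal cost is then the minimum of a convex quadratic function of finitely many linear gains; see [4], and [1, Corollary A.2] for singular data. Hence $J^{\rm ol}$ is computable in polynomial time whenever every schedule is PN.

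**Definition II.1.** A problem is *static* if no control influences an observation or belongs to an information set. It is *regular* if its data are integers, $Q_h^2\succeq I$, and $\Sigma_{i,h}\succeq I$ for all $i\in[n]$ and $h\in[H]$.

Every schedule of a static problem is PN. A *$d$-step measurement delay* is the baseline protocol that makes $Y_{h-d}$ common at timestep $h$.

## III. The Complexity of JCCO with Closed-Loop Communication Strategies

We begin with the setting of [1]. Its non-degeneracy condition, Assumption III.4, requires each control with $B_{i,h}\ne0$ and $h<H$ to affect another agent's next observation. Together with a PN baseline and Assumptions II.1 and III.2 of that paper, it implies the following property for every schedule [1, Appendix D]:

> **(OS)** If $B_{i,h}\ne0$ and $h<H$, then $I_{i,h^+}\subseteq C_{(h+1)^-}$. If $B_{i,h}=0$, then $U_{i,h}$ belongs to no information set.

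This setting is easy, by a team version of the classical argument of [5]. We record this for comparison and prove it in §A.

**Proposition III.1.** Under (OS), $J^{\rm cl}=J^{\rm ol}$, and this value is computable in polynomial time.

Next we consider what happens without (OS).

**Definition III.2.** Fix an integer $\rho\ge2$. The input of Gap-JCCO$_\rho$ is a regular static problem with $H=3$ and an integer $t\ge1$, with all numbers written in unary. The task is to distinguish $J^{\rm cl}\le t$ from $J^{\rm cl}\ge\rho t$.

**Theorem III.3.** For every fixed $\rho\ge2$, Gap-JCCO$_\rho$ is NEXP-complete. It remains NEXP-hard when all of the following hold:

- the baseline is a two-step measurement delay;
- there are exactly two schedules, each of which broadcasts one scalar observation at $h=3$ at no cost;
- $Q_h^2=I$ and $\Sigma_{i,h}=I$ for $i\in[n]$, and there is no process noise.

For such instances with numbers written in binary, approximating $J^{\rm cl}$ within a factor $2^{L^{1-\epsilon}}$ is NEXP-hard for every fixed $\epsilon>0$.

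The hard instances satisfy every assumption of [1] except Assumption III.4. They also satisfy the conclusion that this assumption is used to obtain in [1, Theorem III.6], namely that every schedule is PN. Shortening their delay to one step restores (OS).

By the time hierarchy theorem, Theorem III.3 unconditionally rules out constant-factor approximation in time $2^{L^{o(1)}}$. One might still hope to recognize the instances on which an open-loop schedule suffices. This is hard as well.

**Corollary III.4.** For every fixed $\rho\ge2$, it is NEXP-hard to distinguish $J^{\rm cl}=J^{\rm ol}$ from $J^{\rm cl}\le J^{\rm ol}/\rho$. This holds for static problems with $H=3$, two-step measurement delay, noiseless observations, four schedules and $J^{\rm ol}>0$.

The lower bounds are proved in §IV and §V. Membership in NEXP is proved in §D by a quantization argument in the spirit of [17].

## IV. Encoding a Formula in a Single Event

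Proofs for this section are in §B.

A DQBF $\Phi$ has Boolean variables $z_1,\dots,z_K$ and clauses of at most three literals. The first $N\ge1$ variables are universal. Each $z_k$ has a dependency set $S_k\subseteq[N]$, with $S_k=\{k\}$ for $k\le N$. A *Skolem assignment* sets $z_k=f_k(x_{S_k})$ for $x\in\{0,1\}^N$, with $f_k(x)=x_k$ for $k\le N$.

Let $\operatorname{err}(\Phi)$ be the minimum, over Skolem assignments, of the fraction of $x$ at which some clause fails. Deciding whether $\operatorname{err}(\Phi)=0$ is NEXP-complete [12]; see [13] for the stochastic version. To keep our data polynomially bounded we need a gap, which we obtain with the low-degree technique of Babai, Fortnow and Lund [14].

**Lemma IV.1.** It is NEXP-hard to distinguish $\operatorname{err}(\Phi)=0$ from $\operatorname{err}(\Phi)\ge1/(200N^2)$.

The following model isolates what a binary communication rule can be made to compute. An *event circuit* on $D$ coordinates is a sequence of gates $g_1,\dots,g_R$, some of which are marked as outputs. Each gate has one of the forms

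$$g_r=1,\qquad g_r=\alpha g_s+\beta g_{s'},\qquad g_r=\pi g_s,\qquad g_r=\mathbb E_ig_s,$$

where $s,s'<r$ and $\alpha,\beta\in\mathbb Z$. Given a product probability space with $D$ coordinates and a measurable $\{0,1\}$-valued function $\pi$ on it, called the *event*, every gate evaluates to a function on that space.

For the four forms, define respectively

$$\Gamma_r=1,\qquad\Gamma_r=1+|\alpha|\Gamma_s+|\beta|\Gamma_{s'},\qquad\Gamma_r=1+\Gamma_s,\qquad\Gamma_r=1+\Gamma_s.$$

The *gain* of the circuit is $\Gamma=\max_r\Gamma_r$. Note that $|g_r|\le\Gamma$.

A circuit has no gate that multiplies two computed functions. The key observation is that it can still multiply by $K$ functions that are read from $\pi$. Name the coordinates $\omega=(\omega_1,\dots,\omega_N)$ and $\tau_0,\dots,\tau_K$. For a function $g$ of $\omega$, set

$$Z_kg:=4K^2\,\mathbb E\big[\pi\,\mathbb E[\pi g\mid\omega,\tau_k]\,\big|\,\omega\big]-K^2g .$$

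This operation is a short sequence of gates. Since $g$ factors out of both conditional expectations,

$$Z_kg=z_kg,\qquad\text{where}\quad z_k(\omega):=4K^2\,\mathbb E\big[\,\mathbb E[\pi\mid\omega,\tau_k]^2\,\big|\,\omega\big]-K^2. \tag{IV.1}$$

Thus a circuit can evaluate polynomials in $z_1,\dots,z_K$. A suitable event gives these functions arbitrary Boolean values, which leads to the next lemma.

**Lemma IV.2.** From $\Phi$ one can compute in polynomial time an event circuit of polynomial gain and a rational $\delta\in(0,1)$, with $1/\delta$ polynomially bounded, such that:

**(a)** If $\operatorname{err}(\Phi)=0$, some event on the uniform space $\{0,\dots,2K-1\}^D$ makes every output identically zero.

**(b)** If $\operatorname{err}(\Phi)\ge1/(200N^2)$, then for every product probability space and every event, some output has $\|g_r\|>\delta$.

**(c)** If the event is constant, some output has $\|g_r\|>\delta$, whatever $\Phi$ is.

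## V. Realizing Event Circuits in LQG Teams

We now turn the circuit of Lemma IV.2 into a JCCO problem. Proofs for this section are in §C.

For an integer $\Delta\ge1$, let $\sigma=\Delta^2$ and $\lambda=\Delta^{-4}$. Let $a\sim\mathcal N(0,\sigma^2I_D)$ and $b,c_0,c_1\sim\mathcal N(0,1)$ be independent. The agents are as follows.

| Agent | Observes | Controls |
|---|---|---|
| monitor | $a$ at $h=1$ | nothing |
| sender | $b+c_0$ at $h=2$, and $b+c_1$ at $h=3$ | nothing |
| gate agent $r\in[R]$ | $(a,b)$ at $h=2$, but only $(a_{-i},b)$ if $g_r=\mathbb E_ig_s$ | $u_r\in\mathbb R$ at $h=2$ |
| helper $r$, for each gate $g_r=\mathbb E_ig_s$ | $a+be_i$ at $h=2$ | $w_r\in\mathbb R$ at $h=2$ |
| receiver $j\in\{0,1\}$ | $c_j$ at $h=3$ | a vector $v_j$ at $h=3$ |

All unlisted observations have $E_{i,h}=0$, and all unlisted controls have $B_{i,h}=0$. Every observation entry carries independent $\mathcal N(0,\eta^2)$ noise.

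The baseline is a two-step measurement delay. Nothing is common at $h=2$, and the monitor's observation of $a$ becomes common at $h=3$. The only communication decision is the sender's choice of $M\in\{0,1\}$ at $h=3$. The action $M=j$ broadcasts her observation of $b+c_{1-j}$. Up to noise, receiver $1-j$ then learns $b$, while receiver $j$ does not.

For $j\in\{0,1\}$, let $\ell_j(u,w,b)$ be the linear map with the following entries.

| Source | Entry of $\ell_j(u,w,b)$ |
|---|---|
| gate $g_r=1$ | $u_r-b$ |
| gate $g_r=\alpha g_s+\beta g_{s'}$ | $u_r-\alpha u_s-\beta u_{s'}$ |
| gate $g_r=\pi g_s$ | $u_r-ju_s$ |
| gate $g_r=\mathbb E_ig_s$ | $u_r-u_s+w_r$ |
| output $g_r$ (an additional entry) | $u_r$ |

The cost is

$$|\ell_0(u,w,b)-v_0|^2+|\ell_1(u,w,b)-v_1|^2+\lambda\sum_{h=1}^3|U_h|^2. \tag{V.1}$$

To obtain the form of §II-A, let the state consist of $(a,b,c_0,c_1)$ and two unobserved accumulators that start at zero. Take $A_h=I$. Accumulator $j$ receives $\ell_j(u,w,0)$ at $h=2$ and $-v_j$ at $h=3$. The first two terms of (V.1) are then a terminal cost. This defines a static problem $\mathcal D_{\Delta,\eta}$.

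The idea is that receiver $M$ cannot cancel the part of $\ell_M$ that is linear in $b$. The slopes of the $u_r$ with respect to $b$ must therefore obey the gate equations for the event $\pi(a)=M$. A helper's slope is a derivative in direction $i$ of a function of small amplitude. It can thus be essentially any oscillation with zero average along that axis, which implements $\mathbb E_i$.

Rapidly oscillating controls are familiar from Witsenhausen's problem [15], where they serve for signaling. Here nobody observes them. They play the role of the fine laminates that relax a two-well energy [16].

Below, "poly" denotes a quantity bounded by a fixed polynomial in the size of $\Phi$, independently of $\Delta$.

**Lemma V.1.** Let $\eta\in\{0,\Delta^{-2}\}$.

**(a)** If $\operatorname{err}(\Phi)=0$, then $J^{\rm cl}(\mathcal D_{\Delta,\eta})\le{\rm poly}/\Delta$.

**(b)** If a strategy for $\mathcal D_{\Delta,\eta}$ has cost $J$, then some event on $(\mathbb R^D,\mathcal N(0,\sigma^2I))$ gives $\|g_r\|\le5\Gamma\sqrt J$ for every output. For an open-loop strategy, the event is constant.

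**Proof of the lower bounds in Theorem III.3.** Take $\Phi$ as in Lemma IV.1. Choose a polynomially bounded integer $p$ that is at least $4R$, $(5\Gamma/\delta)^2$, and the polynomial in Lemma V.1(a). Set $\Delta=\rho p^2$ and $\eta=\Delta^{-2}$. Lemmas IV.2 and V.1 give

$$\operatorname{err}(\Phi)=0\ \Rightarrow\ J^{\rm cl}\le p/\Delta,\qquad\qquad\operatorname{err}(\Phi)\ge\tfrac1{200N^2}\ \Rightarrow\ J^{\rm cl}\ge1/p. \tag{V.2}$$

Rescale the states, observations and controls by $\Delta^2$, and multiply the cost function by $\Delta^4$. The observation noise covariances and control weights become identity matrices. All data become integers bounded by a polynomial in $\rho$ and the size of $\Phi$. The optimal cost is multiplied by $\Delta^8$. With $t=p\Delta^7$, the two cases of (V.2) become $J^{\rm cl}\le t$ and $J^{\rm cl}\ge\rho t$.

In binary, the instance has length $L\le{\rm poly}\cdot\log_2\rho$. Taking $\log_2\rho$ to be a sufficiently high power of the size of $\Phi$ gives $\rho>2^{L^{1-\epsilon}}$. ∎

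**Proof of Corollary III.4.** Take $\eta=0$ and $\Delta=2\rho p^2$. Let the monitor also observe $b$ at $h=2$, with the option of broadcasting it at that time for a price $1/(2p)$. There are now four schedules. Since $C_{2^-}$ is empty, the new decision is deterministic under every strategy.

If $b$ is broadcast, the agents can minimize (V.1) pointwise, whichever $M$ is chosen. The resulting control cost $J_b$ is at most that of $u=w=0$ and $v_j=\ell_j(0,0,b)$. So $J_b\le2R\lambda\le1/(2p)$.

If $b$ is not broadcast, the problem is $\mathcal D_{\Delta,0}$. Its open-loop cost is at least $1/p$, by Lemmas IV.2(c) and V.1(b). Hence

$$J^{\rm ol}=\tfrac1{2p}+J_b\in\big[\tfrac1{2p},\tfrac1p\big],\qquad J^{\rm cl}=\min\{J^{\rm ol},\,J^{\rm cl}(\mathcal D_{\Delta,0})\}.$$

The implications (V.2) also hold for $\mathcal D_{\Delta,0}$. They give $J^{\rm cl}\le1/(2\rho p)\le J^{\rm ol}/\rho$ in the first case and $J^{\rm cl}=J^{\rm ol}$ in the second. ∎

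## VI. Concluding Remarks

Partial nestedness of every schedule makes open-loop JCCO with listed schedules tractable, but it does not make closed-loop JCCO tractable. Any efficient extension of the closed-loop theory of [1] that allows a two-step delay must therefore restrict something other than the horizon or the number of schedules. Our reduction uses polynomially many agents and two schedules that share different observations. It remains open whether the hardness persists for a fixed number of agents, or when the only choice is between paying for a broadcast and staying silent.

## References

[1] H. You and K. Zhang, "Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case," arXiv:2608.13535, 2026.

[2] X. Liu, H. You, and K. Zhang, "Principled learning-to-communicate with quasi-classical information structures," arXiv:2603.03664, 2026.

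[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962.

[4] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, 1972.

[5] L. Meier, J. Peschon, and R. Dressler, "Optimal control of measurement subsystems," *IEEE Trans. Autom. Control*, 1967.

[6] D. Maity, M. H. Mamduhi, S. Hirche, K. H. Johansson, and J. S. Baras, "Optimal LQG control under delay-dependent costly information," arXiv:1806.11206, 2018.

[7] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "LQG control and sensing co-design," arXiv:1802.08376, 2018.

[8] T. Summers, C. Li, and M. Kamgarpour, "Information structure design in team decision problems," arXiv:1706.05572, 2017.

[9] C. H. Papadimitriou and J. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, 1986.

[10] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, 2002.

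[11] C. V. Goldman and S. Zilberstein, "Decentralized control of cooperative systems: Categorization and complexity analysis," *J. Artif. Intell. Res.*, 2004.

[12] G. Peterson, J. Reif, and S. Azhar, "Lower bounds for multiplayer noncooperative games of incomplete information," *Comput. Math. Appl.*, 2001.

[13] N.-Z. Lee and J.-H. R. Jiang, "Dependency stochastic Boolean satisfiability: A logical formalism for NEXPTIME decision problems with uncertainty," *AAAI*, 2021.

[14] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, 1991.

[15] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[16] R. V. Kohn, "The relaxation of a double-well energy," *Contin. Mech. Thermodyn.*, 1991.

[17] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," *IEEE Trans. Autom. Control*, 2017.

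[18] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, 2008.

## A. Deferred Details of §III

### Proof of Proposition III.1

Let $B_h=[B_{1,h}\ \cdots\ B_{n,h}]$ and $\Pi_{H+1}=Q^1_{H+1}$. Define backwards in time

$$G_h=Q_h^2+B_h^\top\Pi_{h+1}B_h,\qquad F_h=G_h^\dagger B_h^\top\Pi_{h+1}A_h,\qquad\Pi_h=Q_h^1+A_h^\top\Pi_{h+1}A_h-F_h^\top G_hF_h.$$

Completing squares shows that the control cost of any strategy is $J_0+\sum_h\mathbb E|U_h+F_hX_h|^2_{G_h}$, where $J_0$ does not depend on the strategy.

Fix a strategy and a schedule $m$. Run the control rules with the communication actions frozen at $m$. A superscript $\circ$ denotes the value that a state or observation would take if all controls were zero. Let $\mathcal C_h$ be the $\sigma$-field generated by the $\circ$-values of the observations in $C_{h^+}$. Call $U_{i,h}$ *effective* if $B_{i,h}\neq0$.

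By (OS), the arguments of an effective control at a time $h'<h$ are earlier effective controls and observations in $C_{h^+}$. Each such observation equals its $\circ$-value plus a linear function of effective controls before $h'$. By induction on $h'$, every effective control before $h$ is $\mathcal C_h$-measurable. The same then holds for $X_h-X_h^\circ$, for $C_{h^+}$, and for the event that the strategy selects $m_{1:h}$. On that event, the actual and frozen runs agree through time $h$.

Subtract conditional means given $\mathcal C_h$ from $X_h^\circ$ and from the $\circ$-values of agent $i$'s observations. Call the results $\tilde X$ and $\tilde I_i$. They are independent of $\mathcal C_h$. Conditionally on $\mathcal C_h$, we have $U_h+F_hX_h=\gamma(\tilde I)+F_h\tilde X$ for some map $\gamma$ whose $i$-th block depends only on $\tilde I_i$. The conditional stage cost is therefore at least

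$$\nu_h(m_{1:h}):=\inf_\gamma\mathbb E|\gamma(\tilde I)+F_h\tilde X|^2_{G_h},$$

where the infimum is over such maps. Summing over the events $\{M_{1:h}=m_{1:h}\}$ gives

$$J^{\rm cl}\ge J_0+\min_m\sum_h\big(\nu_h(m_{1:h})+\mathcal K_h(m_h)\big).$$

Conversely, fix a minimizing $m$. By (OS), every agent can compute all earlier effective controls and subtract their effects. Thus $U_h=-F_h\mathbb E[X_h\mid\mathcal C_h]+\gamma(\tilde I)$ is implementable for every such $\gamma$, and $J^{\rm ol}$ equals the bound. Finally, (OS) makes every schedule PN, so §II-C applies. ∎

## B. Deferred Details of §IV

Let $\mathcal P$ be the following list of polynomials in $z_1,\dots,z_K$. It contains $z_k(1-z_k)$ for each $k$. For each clause, it contains the product of $1-z_k$ over the positive literals and $z_k$ over the negative literals. Over any field, the common zeros of $\mathcal P$ are exactly the satisfying Boolean assignments.

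We first prove an auxiliary low-degree test of the type used in [14].

**Lemma B.1.** Let $\mathbb F$ be a field with $q\ge100N$ elements, and let $n\le N$. Let $g,g_1,\dots,g_n:\mathbb F^n\to\mathbb F$, where $g_i$ has degree at most 3 on every line parallel to axis $i$. Suppose that

$$\varepsilon:=\sum_i\Pr(g\ne g_i)\le\tfrac1{100}(1-3/q)^n,$$

which holds in particular if $\varepsilon\le1/200$. Then $\Pr(g\ne f)\le2\varepsilon$ for some polynomial $f$ of degree at most 3 in each variable.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For $y\in\mathbb F$, let $\varepsilon_y=\sum_{i\le n}\Pr(g\ne g_i\mid x_n=y)$. These numbers average to $\varepsilon$, so the four smallest are at most $\varepsilon/(1-3/q)$.

On each of these four slices, the induction hypothesis gives a polynomial within distance $2\varepsilon_y$ of $g$, and hence within $3\varepsilon_y\le0.03$ of $g_n$. Interpolate the four polynomials in $x_n$ to obtain $f$. Two cubics that agree at four points are equal, so $\Pr(g_n\ne f)\le0.12$. Hence $\mu:=\Pr(g\ne f)\le0.13$.

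On a line in direction $i$, let $\mu'$ and $\varepsilon'$ be the densities of $\{g\ne f\}$ and $\{g\ne g_i\}$. If $g_i=f$ on the line, then $\mu'=\varepsilon'$. Otherwise $1-\mu'\le\varepsilon'+3/q$. In both cases $\mu'(1-\mu')\le\varepsilon'+3\mu'/q$. The Efron–Stein inequality $\operatorname{Var}\le\sum_i\mathbb E\operatorname{Var}_i$, applied to the indicator of $\{g\ne f\}$, now gives

$$\mu(1-\mu)\le\varepsilon+3n\mu/q\le\varepsilon+0.03\mu.$$

Therefore $\mu\le2\varepsilon$. ∎

### Proof of Lemma IV.1

Given an arbitrary DQBF $\Phi$, let $\mathbb F$ have $q$ elements, where $q\in[100N,200N)$ is a power of two. Consider the following $\mathbb F$-valued tables:

- a table $f_k$ on $\mathbb F^{S_k}$ for each $k>N$, with the convention $f_k(x)=x_k$ for $k\le N$;
- a table $r_{P,j}$ on $\mathbb F^N$ for each $P\in\mathcal P$ and $j\in[N]$;
- for each table $g$ above, with domain $\mathbb F^S$, and each $i\in S$, four coefficient tables $g_{i,0},\dots,g_{i,3}$ on $\mathbb F^{S\setminus\{i\}}$.

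The test at $x\in\mathbb F^N$ checks all equations

$$g(x)=\sum_{e=0}^3g_{i,e}(x)\,x_i^e,\qquad\qquad P(f(x))=\sum_{j=1}^Nx_j(1-x_j)\,r_{P,j}(x). \tag{B.1}$$

The second equation is the usual certificate of vanishing on a cube [18].

Define a DQBF $\Phi'$ whose universal variables are the bits of $x$. The bits of each table value are existential variables that depend on the bits of that table's arguments. Write the test as a polynomial-size Boolean circuit. Encode it in clauses of at most three literals, with one existential variable per gate that may depend on all of $x$.

**Part 1: completeness.** If $\operatorname{err}(\Phi)=0$, let the $f_k$ be the multilinear extensions of the Skolem functions. Each $P(f(x))$ has degree at most 3 in each variable and vanishes on $\{0,1\}^N$. Divide it successively by $x_1(1-x_1),\dots,x_N(1-x_N)$. The remainder is multilinear and vanishes on the cube, so it is zero. The quotients serve as the $r_{P,j}$, and the test always passes.

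**Part 2: soundness.** Suppose the test fails with probability less than $\gamma=1/(200N^2)$. By Lemma B.1, each $f_k$ and each $r_{P,j}$ is within distance $2N\gamma$ of a polynomial in its own arguments, of degree at most 3 in each.

Substitute these polynomials into the second equation of (B.1). That equation involves at most $N+3$ tables, so it still holds with probability at least $1-\gamma-2N(N+3)\gamma>1/2$. Its total degree is at most $9N<q/2$. By the Schwartz–Zippel lemma it holds identically. Restricting to $\{0,1\}^N$ shows that $\operatorname{err}(\Phi)=0$.

Thus $\operatorname{err}(\Phi)>0$ implies $\operatorname{err}(\Phi')\ge\gamma$. Since $\Phi'$ has at least $N$ universal variables, the lemma follows. ∎

### Proof of Lemma IV.2

Use the $D=N+K+1$ coordinates $(\omega,\tau_0,\dots,\tau_K)$ and the functions $z_k$ from (IV.1). The outputs are

$$P(z)\ \ (P\in\mathcal P),\qquad z_k-\mathbb E[z_k\mid\omega_{S_k}]\ \ (k\in[K]),\qquad2\,\mathbb Ez_j-1\ \ (j\in[N]).$$

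Each $P(z)$ is obtained from the constant 1 by at most three operations $Z_k$ or $\mathrm{Id}-Z_k$. Each conditional expectation takes at most $D$ gates. The circuit therefore has polynomial size and gain $O(K^7)$. Set $\delta=1/(10^4N^2|\mathcal P|)$.

**Part (a).** Let the $f_k$ be satisfying Skolem functions, and let $x_j=\omega_j\bmod2$. Define

$$\pi=\mathbb 1\Big[\tau_0<K+\sum_{k=1}^K(-1)^{\tau_k}f_k(x)\Big].$$

The threshold lies in $\{0,\dots,2K\}$, so

$$\mathbb E[\pi\mid\omega,\tau_k]=\frac12+\frac{(-1)^{\tau_k}f_k(x)}{2K}.$$

Squaring and averaging over $\tau_k$ gives $z_k=f_k(x)^2=f_k(x)$. Hence every output vanishes.

**Part (b).** Suppose that all outputs have norm at most $\delta$. Let $y_k\in\{0,1\}$ be the nearest Boolean value to $\bar z_k=\mathbb E[z_k\mid\omega_{S_k}]$, with ties rounded up. It is a function of $\omega_{S_k}$. Since $\operatorname{dist}(z,\{0,1\})\le2|z(1-z)|$ for every real $z$,

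$$|z_k-y_k|\le2|z_k(1-z_k)|+2|z_k-\bar z_k|,\qquad\text{so}\qquad\|z_k-y_k\|\le4\delta.$$

In particular, $y_1,\dots,y_N$ are independent and $|\Pr(y_j=1)-\frac12|\le5\delta$.

Suppose $y$ violates the clause with polynomial $P$. Then either $|z_k-y_k|>1/2$ for one of its variables, or $P(z)\ge1/8$. By Markov's inequality this has probability at most $3\cdot8\delta+8\delta=32\delta$. So $y$ violates some clause with probability at most $32|\mathcal P|\delta$.

It remains to remove the dependence of $y$ on the parts of $\omega$ that are not captured by $y_1,\dots,y_N$. For each $j\in[N]$ and $\beta\in\{0,1\}$, independently draw $\omega_j^\beta$ from the law of $\omega_j$ given $y_j=\beta$. Put $\omega^x=(\omega_j^{x_j})_j$. Then $f_k(x):=y_k(\omega^x)$ is almost surely a Skolem assignment.

If $x$ is drawn independently from the law of $(y_1,\dots,y_N)$, then $\omega^x$ has the law of $\omega$. Hence some fixed draw of the points $\omega_j^\beta$ has failure probability at most $32|\mathcal P|\delta$ under that law of $x$. This law is within $5N\delta$ of uniform in total variation. Since $N\le|\mathcal P|$,

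$$\operatorname{err}(\Phi)\le37|\mathcal P|\delta<\frac1{200N^2}.$$

**Part (c).** A constant event gives $z_1\equiv-K^2$ or $z_1\equiv3K^2$. In both cases $|2\,\mathbb Ez_1-1|\ge1$. ∎

## C. Deferred Details of §V

### Proof of Lemma V.1(a)

We use one elementary bound. If $\xi\sim\mathcal N(0,\sigma^2)$ and $y\in\mathbb R$, unimodality shows that $(\xi+y)\bmod\Delta$ has density at most $1/\Delta+1/(\sigma\sqrt{2\pi})\le2/\Delta$. Thus

$$\Pr\big(\operatorname{dist}(\xi+y,\Delta\mathbb Z)\le r\big)\le4r/\Delta. \tag{C.1}$$

**Part 1: noiseless observations.** Let $\pi$ be the event of Lemma IV.2(a), with gate values $g_r$ on $\{0,\dots,2K-1\}^D$. Define the cell index $[a]$ by $[a]_i=\lfloor a_i/\Delta\rfloor\bmod2K$, and put $\hat g_r(a)=g_r([a])$. For a gate $g_r=\mathbb E_ig_s$, let

$$V_r(a)=\int_0^{a_i}(\hat g_s-\hat g_r)(a_{-i},y)\,dy.$$

The integrand is bounded by $2\Gamma$ and has zero mean over each period of length $2K\Delta$. So $|V_r|\le4K\Gamma\Delta$. Consider the strategy

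$$M=\pi([a]),\qquad u_r=\hat g_r(a)\,b,\qquad w_r=V_r(a+be_i),$$

$$v_M=\ell_M(0,V(a),0),\qquad v_{1-M}=\ell_{1-M}(u,w,b),$$

with all other controls zero. It is admissible for two reasons. First, $\hat g_r$ does not depend on $a_i$ when $g_r=\mathbb E_ig_s$. Second, receiver $1-M$ knows $(a,b)$.

That receiver has zero error. By the gate equations and the vanishing of the outputs, the only nonzero entries of $\ell_M-v_M$ come from averaging gates. They equal

$$V_r(a+be_i)-V_r(a)-b\,(\hat g_s-\hat g_r)(a).$$

This expression is at most $4\Gamma|b|$ in absolute value, and it vanishes when $\operatorname{dist}(a_i,\Delta\mathbb Z)>|b|$. By (C.1), its mean square is at most $64\Gamma^2\,\mathbb E|b|^3/\Delta$.

Every control is bounded by ${\rm poly}\cdot(\Delta+|b|)$, so the last term of (V.1) has expectation at most ${\rm poly}/\Delta^2$. The total cost is at most ${\rm poly}/\Delta$.

**Part 2: $\eta=\Delta^{-2}$.** Apply the same rules to the noisy observations. Let $U^\eta$ and $U^0$ be the controls with and without noise. Let $\Xi$ be the sum of the absolute values of all noise entries. Every estimate of $a_i$, $b$ or $a_i+b$ that an agent uses is off by at most $\Xi$.

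Suppose that all $2D$ numbers $a_i$ and $a_i+b$ are farther than $\Xi$ from $\Delta\mathbb Z$. Then all cell indices are computed correctly and $M$ is unchanged. In this case $|U^\eta-U^0|\le{\rm poly}\cdot\Xi$.

By (C.1), the opposite case has probability at most $8D\,\Xi/\Delta$, conditionally on $b$ and the noise. In that case $|U^\eta-U^0|\le{\rm poly}\cdot(\Delta+|b|+\Xi)$. Therefore

$$\mathbb E|U^\eta-U^0|^2\le{\rm poly}\cdot(\eta^2+\eta\Delta)\le{\rm poly}/\Delta.$$

The cost (V.1) is a sum of squares of linear forms with polynomially bounded coefficients. So the noisy cost is at most twice the noiseless cost plus ${\rm poly}/\Delta$. ∎

### Proof of Lemma V.1(b)

Assume $J<\infty$. By Fubini's theorem, we can fix the observation noises at values for which the conditional cost is at most $J$. This yields a strategy for the noiseless problem, so we may assume $\eta=0$. All controls are square-integrable because $\lambda>0$.

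The communication action is a function $M=\pi(a)$, which is constant for an open-loop strategy. Let $g_r$ be the gate values for this event. Define the slopes

$$\bar u_r(a)=\mathbb E[u_rb\mid a],\qquad\bar w_r(a)=\mathbb E[w_rb\mid a].$$

**Part 1: the slopes nearly annihilate $\ell_M$.** Put $\zeta=b-c_{1-M}$. Given $a$, this is an $\mathcal N(0,2)$ variable independent of $(c_M,\,b+c_{1-M})$, and hence of $v_M$. Moreover, $\mathbb E[\zeta\mid a,b]=b$, while $u$ and $w$ are functions of $(a,b)$. It follows that

$$\mathbb E\big[(\ell_M(u,w,b)-v_M)\,\zeta\mid a\big]=\ell_M(\bar u,\bar w,1).$$

The Cauchy–Schwarz inequality gives

$$\|\ell_M(\bar u,\bar w,1)\|\le\sqrt{2J}. \tag{C.2}$$

So $\bar u$ satisfies each gate equation of the first three forms up to an error of norm $\sqrt{2J}$. Also, $\|\bar u_r\|\le\sqrt{2J}$ for every output.

**Part 2: averaging gates.** Let $g_r=\mathbb E_ig_s$. Gate agent $r$ does not observe $a_i$, so $\mathbb E_i\bar u_r=\bar u_r$. Applying $\mathbb E_i$ to the corresponding entry of (C.2) gives

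$$\|\bar u_r-\mathbb E_i\bar u_s\|\le\sqrt{2J}+\|\mathbb E_i\bar w_r\|.$$

The helper's control is a function of $(a_{-i},a_i+b)$. The conditional mean of $b$ given these variables is $(a_i+b)/(\sigma^2+1)$. Hence

$$\mathbb E_i\bar w_r=\frac{\mathbb E[w_r\,(a_i+b)\mid a_{-i}]}{\sigma^2+1},\qquad\|\mathbb E_i\bar w_r\|\le\frac{\|w_r\|}{\sigma}\le\sqrt{\frac J{\lambda\sigma^2}}=\sqrt J.$$

**Part 3: error propagation.** Every gate equation now holds for $\bar u$ up to an error of norm $3\sqrt J$. Multiplication by $\pi$ and the operators $\mathbb E_i$ are contractions in $L^2$. Induction on $r$ therefore gives $\|\bar u_r-g_r\|\le3\Gamma_r\sqrt J$. For an output, $\|g_r\|\le(3\Gamma+\sqrt2)\sqrt J\le5\Gamma\sqrt J$. ∎

## D. Membership of Gap-JCCO in NEXP

It suffices to treat $\rho=2$. In this section, "poly" means polynomial in $L$.

Let $Y\in\mathbb R^d$ collect all observations. Its law does not depend on the strategy, and its covariance lies between $I$ and ${\rm poly}\cdot I$. A strategy determines the stacked controls $U(Y)$ and the total communication cost $\kappa(Y)\le{\rm poly}$. Conditioning on $Y$ and completing squares writes its cost as

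$$\mathbb E\big[\,|U(Y)-TY|_G^2+\kappa(Y)+J_0\,\big].$$

Here $G\succeq I$, $T$ and $J_0\ge0$ are rational, polynomially bounded, and computable in polynomial time.

Suppose $J^{\rm cl}\le t$, and take a strategy of cost at most $1.1t$. It satisfies $\mathbb E|U|^2\le{\rm poly}$.

**Part 1: bounding the controls.** Let $p_j$ be the probability that some entry of $U$ exceeds $2^j$ in absolute value. Then $\sum_{j\ge1}4^jp_j\le2\,\mathbb E|U|^2$. So for any integer $P\ge1$, some $j\in\{P+1,\dots,2P\}$ has $4^jp_j\le{\rm poly}/P$.

Clip each control entry to $[-2^j,2^j]$. This changes nobody's information, and it increases the cost by at most ${\rm poly}\cdot(4^jp_j+\sqrt{p_j})$. For a sufficiently large polynomial $P$, the new cost is at most $1.2t$, and all control entries are bounded by $4^P$.

By Gaussian tail bounds, there is an integer $\Lambda\le{\rm poly}$ with the following property. For every strategy with control entries bounded by $4^P$, the event $Y\notin\mathcal B:=[-\Lambda,\Lambda)^d$ contributes at most $0.1$ to the cost. Call the contribution of $Y\in\mathcal B$ the *box cost*.

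**Part 2: quantizing the observations.** For an integer $k$, let $Q(Y)$ round each coordinate in $[-\Lambda,\Lambda)$ down to a multiple of $1/k$, and send the other coordinates to zero. Let $\theta$ be independent and uniform on $[0,1/k)^d$. Run the strategy on $\tilde Y=Q(Y)+\theta$. For each fixed $\theta$ this is admissible, since the transformation acts coordinatewise.

Restricted to the event $Y\in\mathcal B$, the density of $\tilde Y$ is the cellwise average of the density of $Y$. The gradient of the logarithm of the latter has norm at most $\Lambda\sqrt d$ on $\mathcal B$. So the former is at most $e^{d\Lambda/k}$ times the latter. Also,

$$|U(\tilde Y)-TY|_G^2\le1.01\,|U(\tilde Y)-T\tilde Y|_G^2+101\,|T(\tilde Y-Y)|_G^2.$$

For a sufficiently large polynomial $k$, the expected box cost is thus at most $1.01^2\cdot1.2t+{\rm poly}/k^2\le1.3t$. Fix a value of $\theta$ that achieves this bound, and round the controls toward zero to polynomially many bits. The result is a strategy that depends on the observations only through $Q(Y)$, is described by tables of total size $2^{\rm poly}$, and has box cost at most $1.4t$.

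**Part 3: verification.** A nondeterministic machine guesses such tables, with control entries bounded by $4^P$. On each cell, the integrand of the box cost is a quadratic function times a Gaussian density, with Lipschitz constant at most $2^{\rm poly}$. A Riemann sum with $2^{\rm poly}$ terms therefore evaluates the box cost to within $0.1$. The machine accepts if the result is at most $1.6t$.

If $J^{\rm cl}\le t$, the tables from Part 2 are accepted. If $J^{\rm cl}\ge2t$, every guess has box cost at least $2t-0.1$ and is rejected. This completes the proof of Theorem III.3. ∎
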